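\documentclass[11pt,a4paper]{article}

\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\SignedUpdate}{\emph{Signed-Update}}

\title{\textbf{Switching Off the Noise}\\
An Elementary Convergence Proof for Locally Cooled\\
Averaging and Localisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fixed finite population whose agents meet in uniformly random
pairs and scale their corrections by the gain $(k+1)^{-p}$, where $k$ counts
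the agent's own earlier updates and $1/2<p\le1$. G\k{a}sieniec, Kuszner,
Spirakis and Stachowiak proved that noisy averaging and signed
one-dimensional localisation then converge with probability 1. We give one
short proof of their three convergence theorems, for conditionally centred
errors with bounded conditional second moments. First, if the noise is
switched off at any time, the population reaches agreement. Second, if it is
switched off late, the entire future trajectory is unlikely to change much.
The second fact follows from a maximal inequality, proved by deleting one
coordinate at a time. The argument needs no concentration of the counters, no
comparison of gains between agents, and no martingale convergence theorem. It
also covers agent-dependent exponents in $(1/2,1]$ and any fixed positive pair
probabilities. Convergence rates are not treated.
\end{abstract}

\section{Introduction}
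\label{sec:introduction}

In a population protocol, anonymous agents compute through a sequence of
pairwise encounters \cite{Angluin}. Under the uniform random scheduler, every
pair is equally likely to meet next, whatever has happened so far. We consider
agents that hold real-valued labels and receive corrupted information at each
encounter. There is no shared clock, but an agent can count its own updates.

\subsection{Noisy coordination and local cooling}

With a constant gain, noisy averaging keeps the labels close together while
their mean wanders \cite{MMP}. Decreasing gains stop this motion in
graph-based consensus models \cite{HuangManton,KarMoura}. G\k{a}sieniec,
Kuszner, Spirakis and Stachowiak \cite{GKSS} showed that gains computed from
local counters suffice in a population protocol. Their main result,
stabilisation with probability 1, comes in three forms: for averaging
\cite[Theorem~3.1]{GKSS}, for localisation with Gaussian errors
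\cite[Theorem~4.4]{GKSS}, and for localisation with general, possibly
distance-dependent errors \cite[Theorem~5.3]{GKSS}.

Their proof first shows that the local clocks are nearly synchronous.
Hoeffding's inequality and Borel--Cantelli give asymptotics for the gains,
from which the differences between the agents' gains are found to be summable.
A one-step estimate for each protocol and the Robbins--Siegmund theorem
\cite{RobbinsSiegmund} then eliminate the disagreement. Finally, the
population mean is split into convergent martingale series and a drift
controlled by the gain differences. Our proof uses none of these three stages.

\subsection{Stochastic matrices and maximal inequalities}

Both protocols multiply a vector by a stochastic matrix and add centred noise.
The closest precedent for our approach is Huang \cite{Huang}, who derives
\emph{mean-square} consensus from ergodicity of the noiseless matrix products.
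Popescu and Vaidya \cite{PopescuVaidya} obtain consensus with probability 1
for exponentially contracting products and absolutely summable perturbations;
the perturbations here are in general only square-summable.

For convergence with probability 1 we bound the effect of the noise at all
times simultaneously. Such maximal inequalities are known for recursions that
contract a Hilbert or a 2-smooth norm \cite{vNV}. Stochastic matrices contract
the maximum norm, which is not 2-smooth, so we use induction on the dimension
instead. Finite dimension is also exploited in strong laws with matrix
normalisations \cite{LRW,BuldyginKoval}.

Several ingredients are borrowed, although we prove everything that we use.
The backward weights in Appendix~\ref{app:maximal} are Kolmogorov's absolute
probabilities \cite{Kolmogorov}. The weighted sum of squares is an uncentred
form of the comparison function of Touri and Nedi\'c \cite{TouriNedic}, and the
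stopping argument is that of Kolmogorov's maximal inequality. Contraction of
the range by a matrix with a positive column is classical
\cite{ChatterjeeSeneta}. Conditioning on the whole schedule and adding
variances agent by agent both occur in the rate analysis of \cite{GKSS}.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{An elementary proof of stabilisation
(Section~\ref{subsec:convergence}).}
Theorem~\ref{thm:main} contains Theorems~3.1, 4.4 and~5.3 of \cite{GKSS}, for
all $n\ge2$ and $1/2<p\le1$ and with no added assumption. The new step is the
coordinate-deletion argument for Lemma~\ref{lem:maximal}. Apart from basic
properties of expectation, the only tools are the Cauchy--Schwarz and Markov
inequalities.

\item \textbf{Unequal clocks (Section~\ref{subsec:scope}).}
The same proof applies when pairs are drawn independently of the past with any
fixed positive probabilities, and each agent has its own exponent in $(1/2,1]$
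(Corollary~\ref{cor:unequal}). This gives convergence for positive
distance-dependent interaction probabilities, a setting listed among the open
directions of \cite{GKSS}.
\end{enumerate}

The rate theorems of \cite{GKSS} and its negative results on one-sided updates
are separate statements, which we do not reprove.

\subsection{Organisation}

Section~\ref{sec:model} fixes the model and states the maximal inequality.
Section~\ref{sec:stabilisation} presents the protocols and the convergence
theorem, and Section~\ref{sec:conclusion} lists open directions.
Appendix~\ref{app:maximal} proves the inequality and
Appendix~\ref{app:convergence} proves the theorem.

\section{Model and probabilistic preliminaries}
\label{sec:model}

There are $n\ge2$ agents with labels $x_1(t),\ldots,x_n(t)$, and $x(0)$ is an
arbitrary deterministic vector. Interaction $t=0,1,\ldots$ turns $x(t)$ into
$x(t+1)$. The sigma-field $\F_t$ records the pairs and errors of all
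interactions before $t$.

\subsection{Scheduler, counters, and gains}

The pair $P_t$ selected at time $t$ is uniform and independent of $\F_t$. In
averaging it is unordered and both members update. In localisation it is an
ordered pair (initiator, responder), and only the initiator updates. Let $A_t$
be the set of updating agents. The counter and gain of agent $i$ are
\begin{equation}
 c_i(t)=|\{s<t:i\in A_s\}|,\qquad
 \gamma_i(t)=(c_i(t)+1)^{-p},\qquad \tfrac12<p\le1.
 \label{eq:gain}
\end{equation}
We have $c_i(t)\le t$, and an agent uses each counter value in at most one
update. Hence, on \emph{every} schedule,
\begin{equation}
 \frac1{t+1}\le\gamma_i(t)\le1,
 \qquad
 \sum_{t:\,i\in A_t}\gamma_i(t)^2\le K:=\sum_{k\ge1}k^{-2p}<\infty.
 \label{eq:gain-facts}
\end{equation}
Nothing else about the gains will be needed.

\subsection{A maximal inequality}

A nonnegative matrix is \emph{stochastic} if all its row sums equal $1$, and
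\emph{substochastic} if they are at most $1$. We write $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ for the Euclidean and maximum norms on $\R^n$.

\begin{lemma}[Maximal inequality]
\label{lem:maximal}
Let $n\ge1$, let $(\G_t)_{t\ge0}$ be a filtration, and let $W_0,W_1,\ldots$ be
$\G_0$-measurable substochastic $n\times n$ matrices. Let $e(t)\in\R^n$ be
$\G_{t+1}$-measurable, with $\E[e(t)\mid\G_t]=0$ and
$\sum_t\E\|e(t)\|_2^2\le v<\infty$. If $u(0)=0$ and $u(t+1)=W_tu(t)+e(t)$,
then for every $\delta>0$,
\[
 \Pp\Bigl(\sup_{t\ge0}\|u(t)\|_\infty>n\delta\Bigr)\le\frac{n^2v}{\delta^2}.
\]
\end{lemma}

Appendix~\ref{app:maximal} contains the proof. A weighted mean of the squared
coordinates is likely to stay small, and this controls whichever coordinate
currently has the largest weight. Deleting that coordinate changes the others
by no more than its maximal size, and leaves a system of dimension $n-1$.

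\section{Stabilising noisy averaging and localisation}
\label{sec:stabilisation}

\subsection{Protocols and convergence}
\label{subsec:convergence}

Both protocols of \cite{GKSS} have the following form. Each agent $i\in A_t$,
with partner $j$, performs
\begin{equation}
 y_i(t+1)=y_i(t)+\theta\gamma_i(t)\bigl(y_j(t)-y_i(t)+\eta_i(t)\bigr).
 \label{eq:update}
\end{equation}
An agent $i\notin A_t$ keeps its value, and for it we put $\eta_i(t)=0$.

In \emph{averaging}, $y=x$, $\theta=1/2$, and $\eta_i(t)$ is the error in the
message received by $i$. In \emph{localisation}, the agents occupy fixed
positions $p_1,\ldots,p_n\in\R$. Initiator $i$ receives
$\widetilde x_j=x_j+\zeta_t$, measures
$\widetilde v_{ij}=p_j-p_i+\varepsilon_t$, and applies the \SignedUpdate{} rule
\[
 x_i\leftarrow x_i+\gamma_i(t)(\widetilde x_j-\widetilde v_{ij}-x_i).
\]
This is \eqref{eq:update} with $y_i=x_i-p_i$, $\theta=1$, and
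$\eta_i(t)=\zeta_t-\varepsilon_t$.

\begin{theorem}[Stabilisation with probability 1]
\label{thm:main}
Consider either protocol with $n\ge2$ agents, the uniform scheduler, and the
gains \eqref{eq:gain}. Suppose that, for a constant $q<\infty$ and all $i,t$,
\begin{equation}
 \E[\eta_i(t)\mid\F_t,P_t]=0,\qquad
 \E[\eta_i(t)^2\mid\F_t,P_t]\le q.
 \label{eq:noise}
\end{equation}
Then there is a finite random variable $C_\infty$ such that, with
probability 1, $y_i(t)\to C_\infty$ for every $i$. That is,
$x_i(t)\to C_\infty$ in averaging and $x_i(t)\to p_i+C_\infty$ in
localisation.
\end{theorem}

For localisation, \eqref{eq:noise} is exactly the hypothesis of
\cite[Theorem~5.3]{GKSS}. The independent centred errors of variance
$\sigma^2$ in \cite[Theorems~3.1 and~4.4]{GKSS} satisfy it with $q=\sigma^2$.

For the analysis we reveal the entire schedule at time zero, and put
\[
 \G_t=\sigma(\F_t,P_0,P_1,P_2,\ldots).
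\]

\begin{lemma}[Matrix reduction]
\label{lem:reduction}
Under the assumptions of Theorem~\ref{thm:main}, $y(t+1)=W_ty(t)+e(t)$, where
$W_t$ is a stochastic matrix determined by $P_0,\ldots,P_t$, the vector $e(t)$
is $\G_{t+1}$-measurable, and
\[
 \E[e(t)\mid\G_t]=0,\qquad \sum_{t\ge0}\E\|e(t)\|_2^2\le nqK.
\]
\end{lemma}

\begin{proof}
Put $e_i(t)=\theta\gamma_i(t)\eta_i(t)$. Since $0\le\theta\gamma_i(t)\le1$,
the rest of \eqref{eq:update} is a convex combination, and its coefficients
define $W_t$. The sequence $(P_s)_{s>t}$ is independent of $\F_{t+1}$, which
contains $\F_t$ and determines $P_t$ and $\eta_i(t)$. So \eqref{eq:noise}
still holds when we condition on $\G_t$. Thus $\E[e(t)\mid\G_t]=0$, and by
\eqref{eq:gain-facts},
\[
 \sum_t\E\|e(t)\|_2^2
 \le q\,\E\sum_i\sum_{t:\,i\in A_t}\gamma_i(t)^2\le nqK.\qedhere
\]
\end{proof}

\begin{lemma}[Noiseless continuation]
\label{lem:noiseless}
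Under the same assumptions, fix $T\ge0$ and define $w(T)=y(T)$ and
$w(t+1)=W_tw(t)$ for $t\ge T$. With probability 1, all coordinates of $w(t)$
converge to a common finite limit $C_T$.
\end{lemma}

Appendix~\ref{app:convergence} proves Lemma~\ref{lem:noiseless} and
Theorem~\ref{thm:main}. The range of $w$ never grows, and it shrinks whenever
all other agents meet agent $1$ in succession. The difference $y-w$ is driven
only by the noise from time $T$ onwards, whose total variance tends to zero as
$T\to\infty$. Lemma~\ref{lem:maximal} therefore keeps $y$ close to a
convergent trajectory.

\subsection{Examples and scope}
\label{subsec:scope}

As noted in \cite[Theorem~3.1]{GKSS}, the averaging limit can differ from the
initial mean. Take $n=2$ and independent centred errors of variance
$\sigma^2>0$. Interaction $t$ moves the mean by
$(t+1)^{-p}(\eta_1(t)+\eta_2(t))/4$, so $C_\infty$ has variance
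$\sigma^2K/8>0$.

Since the proof never compares two counters, it tolerates clocks that run at
different speeds.

\begin{corollary}[Unequal clocks]
\label{cor:unequal}
Theorem~\ref{thm:main} remains true if $P_t$ is drawn, independently of
$\F_t$, from a fixed law giving every pair positive probability, and agent $i$
uses the gain $(c_i(t)+1)^{-\alpha_i}$ with a fixed $\alpha_i\in(1/2,1]$.
\end{corollary}

\begin{proof}
The bounds \eqref{eq:gain-facts} hold with $p=\min_i\alpha_i$ in the
definition of $K$. Uniformity is used only in Lemma~\ref{lem:noiseless}, to
give one prescribed sequence of $n-1$ pairs a fixed probability $\beta>0$.
\end{proof}

The summability of gain differences used in \cite{GKSS} can fail here. If two
agents share an exponent $p$ but update with different probabilities, the
strong law of large numbers shows that their gains differ by $\Theta(t^{-p})$.

\section{Conclusion and open directions}
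\label{sec:conclusion}

The two restrictions on the exponent do separate jobs. The bound $p\le1$ makes
every noiseless continuation reach agreement, while $p>1/2$ makes the total
injected variance finite. The maximal inequality joins these facts without any
synchronisation between agents.

We have not optimised the dependence on $n$ in Lemma~\ref{lem:maximal}. Its
weights depend on the future schedule, so the proof does not cover schedulers
or gains that react to the labels. It would also be interesting to find an
equally short derivation of the rates in \cite{GKSS}.

\appendix

\section{Proof of the maximal inequality}
\label{app:maximal}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
It suffices to bound the maximum over $t\le N$ for each fixed $N$. We use
induction on $n$.

\smallskip
\emph{Controlling one coordinate.}
Define probability row vectors $\pi(N),\ldots,\pi(0)$ backwards in time. Let
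$\pi(N)$ be uniform, and obtain $\pi(t)$ from $\pi(t+1)W_t$ by adding any
missing mass to the first entry. These vectors are $\G_0$-measurable, and
$\pi(t+1)W_t\le\pi(t)$ entrywise. Put
\[
 S_t=\sum_i\pi_i(t)u_i(t)^2.
\]
By Cauchy--Schwarz, $(W_tu(t))_i^2\le\sum_jW_t(i,j)u_j(t)^2$. Since $e(t)$ is
centred given $\G_t$,
\[
 \E[S_{t+1}\mid\G_t]
 =\sum_i\pi_i(t+1)\Bigl((W_tu(t))_i^2+\E[e_i(t)^2\mid\G_t]\Bigr)
 \le S_t+\E\bigl[\|e(t)\|_2^2\mid\G_t\bigr].
\]
Let $\tau$ be the first $t\le N$ with $S_t>\delta^2/n$, or $N$ if there is
none. As $S_0=0$ and $\{\tau>t\}\in\G_t$, we have
$\E S_\tau=\sum_{t<N}\E[\1_{\{\tau>t\}}(S_{t+1}-S_t)]\le v$. Markov's
inequality gives $\Pp(\max_{t\le N}S_t>\delta^2/n)\le nv/\delta^2$.

At each time $t$, exchange the first coordinate of largest weight $\pi_i(t)$
with coordinate $n$. If $Q_t$ is the matrix of this permutation, then $u(t)$,
$W_t$ and $e(t)$ become $Q_tu(t)$, $Q_{t+1}W_tQ_t^{-1}$ and $Q_{t+1}e(t)$.
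All $Q_t$ are $\G_0$-measurable, so the hypotheses, the norms and $S_t$ are
preserved. We may thus assume that $\pi_n(t)\ge1/n$ for all $t\le N$. Then
$u_n(t)^2\le nS_t$, and
\begin{equation}
 \Pp\Bigl(\max_{t\le N}|u_n(t)|>\delta\Bigr)\le\frac{nv}{\delta^2}.
 \label{eq:one-coordinate}
\end{equation}
This settles the case $n=1$.

\smallskip
\emph{Deleting that coordinate.}
For $n\ge2$, let $u'(t)\in\R^{n-1}$ start at $0$ and follow the recursion with
the last row and column of $W_t$, and the last entry of $e(t)$, deleted. The
smaller matrices are substochastic, so by induction
\begin{equation}
 \Pp\Bigl(\max_{t\le N}\|u'(t)\|_\infty>(n-1)\delta\Bigr)
 \le\frac{(n-1)^2v}{\delta^2}.
 \label{eq:other-coordinates}
\end{equation}
The noise cancels in the difference of the two systems: for $i<n$,
\[
 u_i(t+1)-u_i'(t+1)
 =\sum_{j<n}W_t(i,j)\bigl(u_j(t)-u_j'(t)\bigr)+W_t(i,n)u_n(t).
\]
The coefficients are nonnegative and sum to at most $1$. Hence, if
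$|u_n(t)|\le\delta$ for all $t\le N$, induction on $t$ gives
$|u_i(t)-u_i'(t)|\le\delta$ for all $i<n$ and $t\le N$. Outside the events in
\eqref{eq:one-coordinate} and \eqref{eq:other-coordinates} we therefore have
$\max_{t\le N}\|u(t)\|_\infty\le n\delta$. Since $n+(n-1)^2\le n^2$, the lemma
follows.
\end{proof}

\section{Convergence with probability 1}
\label{app:convergence}

\begin{proof}[Proof of Lemma~\ref{lem:noiseless}]
Each step takes convex combinations, so $\max_iw_i(t)$ is nonincreasing and
$\min_iw_i(t)$ is nondecreasing. Their difference $R(t)$ is integrable,
$\F_t$-measurable and nonincreasing. It is therefore enough to show that
$\E R(t)\to0$.

Suppose that the $n-1$ interactions starting at time $t\ge T$ involve the
pairs $(2,1),(3,1),\ldots,(n,1)$, in this order, with orientation ignored for
averaging. This event is independent of $\F_t$, and its probability $\beta>0$
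does not depend on $t$. By \eqref{eq:gain-facts}, all gains used are at least
$1/(t+n)$. Afterwards, each value is a convex combination of
$w_1(t),\ldots,w_n(t)$ in which $w_1(t)$ has weight at least
\[
 b_t=\frac{2^{-n}}{t+n}.
\]
Indeed, agent $1$ does not move in localisation, and retains at least half of
its current value at each step of averaging. So its own weight on $w_1(t)$
stays at least $2^{-(n-1)}$. Every other agent updates exactly once, giving
weight at least $1/(2(t+n))$ to the current value of agent $1$.

The common part $b_tw_1(t)$ cancels in all differences, so on this event
$R(t+n)\le R(t+n-1)\le(1-b_t)R(t)$. Consequently,
\[
 \E R(t+n)\le(1-\beta b_t)\,\E R(t).
\]
Iterate along $t=T,T+n,T+2n,\ldots$. The sum of $b_t$ over these times
diverges, so $\E R(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L^-=\liminf_t\min_iy_i(t)$ and $L^+=\limsup_t\max_iy_i(t)$. Fix $T$, and
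take $w$ and $C_T$ from Lemma~\ref{lem:noiseless}. The difference $u=y-w$
satisfies $u(T)=0$ and $u(t+1)=W_tu(t)+e(t)$ for $t\ge T$. By
Lemma~\ref{lem:reduction}, we may apply Lemma~\ref{lem:maximal} from time $T$
onwards. For $U_T=\sup_{t\ge T}\|u(t)\|_\infty$ and every $\delta>0$, it gives
\[
 \Pp(U_T>n\delta)\le\frac{n^2v_T}{\delta^2},
 \qquad\text{where } v_T=\sum_{t\ge T}\E\|e(t)\|_2^2<\infty.
\]
In particular, with probability 1, $U_T$ is finite and
\[
 C_T-U_T\le L^-\le L^+\le C_T+U_T.
\]
Thus $L^-$ and $L^+$ are finite, and
$\Pp(L^+-L^->2n\delta)\le n^2v_T/\delta^2$. The left-hand side does not depend
on $T$, while $v_T\to0$ as the tail of a convergent series. Letting
$T\to\infty$ and then $\delta\to0$ yields $L^-=L^+$ with probability 1. This
common value is $C_\infty$.
\end{proof}

\end{document}
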